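# ON-LINE ESTIMATION OF HAMMERSTEIN SYSTEM NONLINEARITY UNDER ARBITRARY DISTURBANCES

Claude

*Autonomous unpublished manuscript*

A recursive multiwavelet algorithm is given for a locally bounded Hammerstein nonlinearity driven by an i.i.d. input. It estimates the increment of the nonlinearity between a reference point and an arbitrary point. Each input must be independent of the past and of the current disturbance, but no moment, stationarity or mixing condition is imposed. The disturbance enters only through its running level $\sigma_k$, the least ratio of $R\ge1$ to the fraction of the first $k$ disturbances lying in $[-R,R]$. Suppose the input density is bounded above and away from zero near both points. If the nonlinearity is continuous at them, the estimate converges almost surely whenever $\sum_k\sigma_k^{-2}=\infty$. If it has a known Hölder exponent $\nu$ there, the error is of order $(\sum_{i<k}\sigma_i^{-2}+k\sigma_k^{-2})^{-\nu/(2\nu+1)}$ in probability. The algorithm does not know $\sigma_k$ and stores $O(k^{1/(2\nu+1)})$ numbers for a bounded estimation interval. In the worst case over disturbances of a prescribed level, no method, on-line or off-line, can improve the condition or the rate.

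**Keywords:** Hammerstein systems, on-line nonparametric identification, multiwavelets, arbitrary disturbances, minimax rates.

## 1. Introduction

This paper asks how badly the output of a Hammerstein system may be disturbed before its nonlinearity can no longer be recovered on-line. The starting point is the wavelet algorithm of Śliwiński (2010). It stores no measurements, can be evaluated at any point and time, and converges in probability at the rate $k^{-\nu/(2\nu+1)}$. There $\nu$ is limited by the smoothness of both the nonlinearity and the input density, and the analysis rests on the variance of the output. There are reasons to do without that variance:

- *Heavy tails can arise inside the system.* Past inputs act as noise, and an unbounded nonlinearity can leave this noise without a mean.
- *Disturbances can be systematic.* They may be biased, may grow with time, or may respond to earlier inputs.
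- *Good measurements can be rare.* Gross errors may affect almost the whole record.

The recursive algorithms of Greblicki and Pawlak (1989), Greblicki (2002) and Mu *et al.* (2017) also estimate a conditional mean of the output. So does the off-line nearest neighbor method of Greblicki and Pawlak (2017), whose rate is free of the smoothness of the input density. For static regression, Quan and Lin (2022) attained the optimal rate in one pass with minimal memory, assuming independent errors with finite variance and a smooth density. Off-line regression with dependent errors of finite variance was studied by Yang (2001) and by Kulik and Raimondo (2009). The latter showed that long memory does not affect estimation up to an additive constant. Independent heavy-tailed errors were treated off-line by Brown *et al.* (2008) and, with contamination, by Li and Neykov (2026).

The closest assumptions to ours come from *linear* regression. A random input is known to neutralize almost arbitrary noise (Granichin, 2004). Following Tsakonas *et al.* (2014), d'Orsi *et al.* (2021) considered $d$ Gaussian regressors and a fixed noise vector of which only a fraction $\alpha$ is bounded. They obtained the optimal error $(d/(\alpha^2k))^{1/2}$. Pesme and Flammarion (2020) gave an on-line algorithm for i.i.d. outliers.

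We solve the nonparametric on-line problem, for increments of the nonlinearity, with the following gains:

- The rate $k^{-\nu/(2\nu+1)}$ holds for every disturbance that is bounded in probability and precedes the input in the sense of Assumption 3 below. The input density need not be smooth, and the order of the memory is unchanged.
- For all other such disturbances, $k$ is replaced by an explicit effective number of measurements. The algorithm adapts to this number, and the resulting rate is minimax.
- The worst-case boundary of consistency is found exactly. It is the divergence of a series, and it admits cases in which $\alpha^2k$ stays bounded.

To our knowledge these results are new. The method uses three known tools: bounded scores (Huber, 1964), multiplicative weights (Cesa-Bianchi *et al.*, 2007) and Hardy's inequality (Hardy *et al.*, 1952). The thresholds for changing scale are those of Śliwiński (2010), applied to a data-driven clock instead of the measurement counter.

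**Example 1.** Take a Cauchy input, the nonlinearity $x^3$ and the impulse response $2^{-i}$. The output is finite but has no conditional mean. Corollary 1 still gives the rate $k^{-\nu/(2\nu+1)}$, for whichever $\nu$ the algorithm is tuned to. ♦

## 2. Problem statement

The pairs $(x_k,y_k)$, $k=1,2,\dots$, arrive one at a time from the system

$$y_k=\sum_{i\ge0}\lambda_i m(x_{k-i})+z_k=\mu(x_k)+\xi_k. \tag{1}$$

Here $\mu=\lambda_0m$, and the *disturbance* $\xi_k$ collects the external noise $z_k$ and the response to past inputs. We assume the following.

1. The function $m$ is Borel and bounded on bounded intervals.
2. The inputs are i.i.d. with a density $f$.
3. Each $\xi_k$ is finite, and $x_k$ is independent of $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k,x_1,\dots,x_{k-1})$.

Assumption 3 holds if the series in (1) converges and the noise is independent of the input. It also allows noise chosen by an opponent who has seen all earlier inputs.

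We fix a reference point $x^\circ$ and estimate

$$\Delta(x)=\mu(x)-\mu(x^\circ).$$

**Remark 1.** The additive constant cannot be identified, since it can be moved from $\mu$ to the noise. Zero mean and finite variance do not prevent this, as $z_1=z_2=\cdots=\pm1$ shows. The theorems of Śliwiński (2010), which include the constant, therefore implicitly restrict the noise correlation. Under such a restriction, one can estimate the conditional mean of the output at the single point $x^\circ$ and add it to our estimate.

Let $N_k(R)$ be the number of $i\le k$ with $|\xi_i|\le R$. Define the *running level* of the disturbance and the *effective number of measurements* by

$$\sigma_k=\inf_{R\ge1}\frac{R}{N_k(R)/k},\qquad S_k=\sum_{i<k}\frac1{\sigma_i^2}+\frac{k}{\sigma_k^2}. \tag{2}$$

Both are random and unobserved. Always $1\le\sigma_k<\infty$, and $k/\sigma_k$ is nondecreasing. For Gaussian white noise with standard deviation $\sigma\ge1$, the level $\sigma_k$ is eventually of order $\sigma$, and $S_k$ is of order $k/\sigma^2$.

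## 3. On-line algorithm

Fix an integer $p\ge1$ and a number $c>1$, and put $\kappa_\ell=2^{c\ell}$ for $\ell\ge0$. Let $\varphi$ be the column vector of the first $p$ orthonormal Legendre polynomials on $[0,1)$, extended by zero. These are the scaling functions of the multiwavelets of Alpert (1993). Write $\varphi_{\ell n}(v)=\varphi(2^\ell v-n)$, and let $I_\ell(x)$ be the cell $[n2^{-\ell},(n+1)2^{-\ell})$ containing $x$.

Suppose that weights $w_i>0$ and bounded increasing *scores* $\psi_i$ are chosen from past data. Then $\Delta(x)$ is the only zero of

$$\Phi_k(u)=\sum_{i\le k}w_i\big[\psi_i(\mu(x^\circ)+\xi_i+u)-\psi_i(\mu(x)+\xi_i)\big], \tag{3}$$

whatever the disturbance. Both parts of this sum can be estimated by local regression, one at $x^\circ$ and one at $x$. The algorithm has two subroutines: one updates the coefficients of these regressions, and the other finds the zero.

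The *first subroutine* starts from $Z_0=A_0=T_0=1$ and $\theta_{0q}=2^{-q-1}$, $q\ge0$. All other stored quantities start from zero. At time $k$ it performs three steps.

*Step 1: the score.* Put

$$\psi_k(y)=\frac1{Z_{k-1}}\sum_{q:\,2^q\le k}\theta_{k-1,q}\tanh(2^{-q}y). \tag{4}$$

Let $a_{kq}=2^{-q}\cosh^{-2}(2^{-q}y_k)$ if $x_k\in I_0(x^\circ)$ and $2^q\le k$, and let $a_{kq}=0$ otherwise. Set

$$a_k=\psi_k'(y_k)\mathbf 1\{x_k\in I_0(x^\circ)\},\quad \theta_{kq}=\theta_{k-1,q}(1+a_{kq}),\quad Z_k=Z_{k-1}(1+a_k). \tag{5}$$

By induction, $Z_k=\sum_{q\ge0}\theta_{kq}$ and $0\le a_k\le1$. This step moves the score toward the amplitudes at which outputs have been concentrated.

*Step 2: the weight and the scale.* Set

$$w_k=\frac{A_{k-1}}k,\qquad A_k=A_{k-1}+a_k,\qquad T_k=T_{k-1}+w_ka_k. \tag{6}$$

The current scale $\ell_k$ is defined by $\kappa_{\ell_k}\le T_{k-1}<\kappa_{\ell_k+1}$. We call $T_k$ the *clock*. Note that $0<w_k\le1$ and $T_{k-1}\le k$.

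*Step 3: the coefficients.* Define $g_{kr}$ by the expansion

$$\psi_k(y+\operatorname{artanh}v)=\sum_{r\ge0}g_{kr}(y)v^r,\qquad|v|<1, \tag{7}$$

so that $g_{k0}=\psi_k$. With $\ell=\ell_k$ and $n=\lfloor2^\ell x_k\rfloor$, update

$$\begin{aligned}
W_\ell&\leftarrow W_\ell+w_k,\\
G_{\ell n}&\leftarrow G_{\ell n}+w_k2^\ell\varphi_{\ell n}(x_k)\varphi_{\ell n}(x_k)^{\mathsf T},\\
\alpha_{\ell nr}&\leftarrow\alpha_{\ell nr}+w_k2^\ell\varphi_{\ell n}(x_k)g_{kr}(y_k).
\end{aligned} \tag{8}$$

The last update is made for $0\le r\le(\ell+1)^2$ if the cell contains $x^\circ$, and only for $r=0$ otherwise.

The *second subroutine* can be called for any $x$ at any time. With $n=\lfloor2^\ell x\rfloor$, let $\hat H_{\ell r}(x)$ be the number

$$W_\ell\,\varphi_{\ell n}(x)^{\mathsf T}G_{\ell n}^{-1}\alpha_{\ell nr}$$

clipped to $[-W_\ell,W_\ell]$. It is zero if $G_{\ell n}$ is singular. Put

$$\hat\Phi_k(u)=\sum_{\ell\le\ell_k}\Big[\sum_{r=0}^{(\ell+1)^2}\hat H_{\ell r}(x^\circ)\tanh^ru-\hat H_{\ell0}(x)\Big]. \tag{9}$$

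The estimate $\hat\Delta_k(x)$ is the real zero of $\hat\Phi_k$ of least modulus, the positive one in case of a tie. If there is no zero, $\hat\Delta_k(x)=0$. Finding it amounts to solving one polynomial equation in $\tanh u$.

**Remark 2.** Since $2^{\ell_k}\le k^{1/c}$, estimation on a bounded interval requires $O(k^{1/c})$ real numbers. The function $h(v)=\tanh(2^{-q}(y+\operatorname{artanh}v))$ solves $(1-v^2)h'=2^{-q}(1-h^2)$, which gives its first $r$ Taylor coefficients in $O(r^2)$ operations. An update thus costs $O(\log^5k)$ operations.

### 3.1. Algorithm properties

With $n=\lfloor2^\ell x\rfloor$, put

$$\Gamma_\ell(x)=2^\ell\int\varphi_{\ell n}\varphi_{\ell n}^{\mathsf T}f.$$

Call $x$ *regular*, with constant $\gamma$, if the eigenvalues of all $\Gamma_\ell(x)$, $\ell\ge0$, lie in $[1/\gamma,\gamma]$. This holds if $f$ lies between two positive constants near $x$. It also holds at each Lebesgue point of $f$ with $f(x)>0$, where $\Gamma_\ell(x)$ tends to $f(x)$ times the identity. In both cases the finitely many coarse matrices are positive definite, because their cells have positive probability.

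The first theorem concerns convergence.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $p\ge1$ and $c>1$. Suppose that both points $x'\in\{x,x^\circ\}$ are regular and satisfy*

$$2^\ell\int_{I_\ell(x')}|\mu(v)-\mu(x')|f(v)\,dv\to0\quad\text{as }\ell\to\infty. \tag{10}$$

*Then $\hat\Delta_k(x)\to\Delta(x)$ almost surely on the event $\{\sum_k\sigma_k^{-2}=\infty\}$. Condition (10) holds at regular points where $\mu$ is continuous. Almost every point, with respect to the input distribution, is regular and satisfies (10).*

Say that $\mu$ is *$(\nu,L)$-smooth* at $x$ if $|\mu(v)-P(v)|\le L|v-x|^\nu$ on $I_0(x)$ for some polynomial $P$ of degree less than $\nu$. By local boundedness, this holds for some $L$ whenever $\mu$ has Hölder exponent $\nu$ at $x$. The next theorem is the main result.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $x$ and $x^\circ$ are regular with constant $\gamma$, and that $\mu$ is $(\nu,L)$-smooth at both, with $\nu>0$. Take $p\ge\nu$ and $c=2\nu+1$. Then, for all $S\ge1$ and $t\ge1$, with probability at least $1-Ce^{-t}$,*

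$$\min\{1,|\hat\Delta_k(x)-\Delta(x)|\}\le C\sqrt t\;S^{-\nu/(2\nu+1)}\quad\text{for all }k\text{ with }S_k\ge S. \tag{11}$$

*The constant $C$ depends only on $\nu,p,L,\gamma$ and a bound for $|\mu|$ on $I_0(x)\cup I_0(x^\circ)$. It does not depend on the disturbance.*

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) If $\{\xi_k\}$ is bounded in probability, then $\hat\Delta_k(x)-\Delta(x)=O(k^{-\nu/(2\nu+1)})$ in probability.*

*(b) Almost surely on $\{S_k\to\infty\}$, the error is $O\big(S_k^{-\nu/(2\nu+1)}\sqrt{\log\log S_k}\big)$.*

Part (a) covers the setting of Śliwiński (2010), because the sum of a stationary sequence and a noise of bounded variance is bounded in probability. The last theorem shows that Theorems 1 and 2 are sharp.

**Theorem 3.** *Fix $x\ne x^\circ$, $\nu,L>0$, a bounded density $f$, and an absolutely summable impulse response with $\lambda_0=1$. There is $c_0>0$, depending only on these data, with the following property.*

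*Let $R\ge1$ and $\bar k\in\{1,2,\dots,\infty\}$. Let $s_k\ge R$ be numbers such that $k/s_k$ is nondecreasing and*

$$\bar S=\sum_{k<\bar k}s_k^{-2}+\bar k\,s_{\bar k}^{-2}<\infty,$$

*the last term being omitted if $\bar k=\infty$. Then there are a noise independent of the input and two nonlinearities, bounded by $1$ and $(\nu,L)$-smooth everywhere, such that:*

*(i) for both nonlinearities, $N_k(R)\ge Rk/s_k$, and hence $\sigma_k\le s_k$, for all $k\le\bar k$ almost surely;*

*(ii) every estimate of $\Delta(x)$ based on the first $\bar k$ pairs has, for one of the two nonlinearities, an error of at least $c_0(1+\bar S)^{-\nu/(2\nu+1)}$ with probability at least $1/4$.*

All proofs are given in the Appendix. Consider the class of disturbances with $\sigma_k\le s_k$ for all $k$ up to the horizon, where $s_k\ge1$ and $k/s_k$ is nondecreasing. For a bounded density and distinct regular points, the theorems yield two conclusions.

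- **Exact condition for consistency.** The increment of a smooth nonlinearity can be estimated consistently throughout the class if and only if $\sum_ks_k^{-2}=\infty$.
- **Optimal rate without knowledge of the disturbance.** In this class $S_{\bar k}\ge\bar S$. For $\bar S\ge1$, the minimax error is therefore of order $\bar S^{-\nu/(2\nu+1)}$. One algorithm attains it for all sequences $\{s_k\}$ and all horizons.

### 3.2. Illustration

The following cases assume the conditions of Theorem 2. All rates are in probability.

**Example 2.** Let a fraction $\alpha$ of the first $k$ disturbances lie in $[-R,R]$, $R\ge1$, the rest being arbitrary. Then $S_k\ge\alpha^2k/R^2$. When this number is at least one, the error is of order

$$\big(R^2/(\alpha^2k)\big)^{\nu/(2\nu+1)}.$$

Theorem 3 with $s_k=R/\alpha$ shows that the dependence on each of $R$, $\alpha$ and $k$ is optimal. ♦

**Example 3.** If $|\xi_k|\le k^\beta$ with $0\le\beta<1/2$, then $\sigma_k\le k^\beta$. The error is of order $k^{-(1-2\beta)\nu/(2\nu+1)}$. ♦

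**Example 4.** Suppose only that $N_k(1)\ge\sqrt k$ for all $k$. The guaranteed fraction $\alpha=k^{-1/2}$ gives $\alpha^2k=1$, so the bound of Example 2 does not tend to zero. Nevertheless $S_k\ge\log k$, and the error is of order $(\log k)^{-\nu/(2\nu+1)}$. Under the slightly weaker guarantee $N_k(1)\ge\sqrt k/\log(k+8)$, Theorem 3 shows that no method is consistent throughout the class. ♦

## 4. Final remarks

For the increments of a Hammerstein nonlinearity, the worst-case effect of a disturbance is determined by its running level (2). Its moments, correlation and largest values play no further role, and on-line processing costs nothing in the rate. Table 1 compares the settings of the closest results.

**Table 1.** Scope of related results.

| | Śliwiński (2010) | Quan and Lin (2022) | d'Orsi *et al.* (2021) | This paper |
|---|---|---|---|---|
| Nonparametric | + | + | – | + |
| On-line | + | + | – | + |
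| No moment conditions | – | – | + | + |
| Disturbance may depend on past inputs | + | – | – | + |
| Input density may be rough | – | – | n/a | + |
| Additive constant is estimated | + | + | n/a | – |

Three limitations should be noted.

1. As in Śliwiński (2010), the exponent $\nu$ must be supplied to obtain the optimal rate.
2. The constant in (11) is not optimized and grows quickly with the local bound on $\mu$.
3. Optimality is meant in the worst case. A particular large disturbance, such as a known trend, may be harmless.

## Appendix

## Proofs of theorems

We first study the quantities computed by the first subroutine, then the error of the second, and finally the lower bound.

Let $x$ and $x^\circ$ be regular with constant $\gamma$. For each $x'\in\{x,x^\circ\}$, fix a polynomial $P_{x'}$ of degree less than $p$ with $P_{x'}(x')=\mu(x')$. Let $B$ bound $|\mu|$ and $|P_{x'}|$ on $I_0(x')$ for both points. Put

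$$\omega_\ell=2^{-p\ell}+\sum_{x'}2^\ell\int_{I_\ell(x')}|\mu-P_{x'}|f,$$

$$U=2B+1,\qquad\rho=\tanh U,\qquad\bar\rho=(1+\rho)/2,\qquad b_i=\psi_i'(\xi_i)\in(0,1].$$

In Lemmas 1–5, $C$ denotes constants depending only on $p,c,\gamma,B$. The Euclidean norm of $\varphi$ is at most $p$. The first diagonal entry of $\Gamma_\ell(x')$ gives

$$1/\gamma\le2^\ell\Pr\{x_1\in I_\ell(x')\}\le\gamma,$$

so $\omega_\ell\le C$. The quantities $\xi_i,w_i,\ell_i,b_i$ and the functions $\psi_i,g_{ir}$ are $\mathcal F_i$-measurable.

We use two inequalities for $\mathcal F_{i+1}$-measurable variables $X_i$ and $s>0$.

**(F)** (Freedman, 1975). Suppose that $E(X_i|\mathcal F_i)=0$, $|X_i|\le b$ and $\sum_iE(X_i^2|\mathcal F_i)\le V$, with constants $b,V$. Then, with probability at least $1-2e^{-s}$,

$$\Big|\sum_{i\le k}X_i\Big|\le\sqrt{2Vs}+2bs\quad\text{for all }k.$$

**(E)** If $0\le X_i\le1$, then, with probability at least $1-e^{-s}$,

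$$\sum_{i\le k}E(X_i|\mathcal F_i)\le2\sum_{i\le k}X_i+2s\quad\text{for all }k.$$

Indeed, $e^{-v}\le1-v/2$ on $[0,1]$. Hence $\exp\sum_{i\le k}[\tfrac12E(X_i|\mathcal F_i)-X_i]$ is a nonnegative supermartingale, and the maximal inequality gives (E).

### Scores

**Lemma 1.** *For real $u$,*

$$e^{-2|u|}b_i\le\psi_i'(\xi_i+u)\le e^{2|u|}b_i. \tag{12}$$

*Moreover, $|g_{ir}|\le1$ on the real line. For $|u|\le B$, $0\le j\le p$ and $(j,r)\ne(0,0)$,*

$$|g_{ir}^{(j)}(\xi_i+u)|\le C\bar\rho^{-r}b_i. \tag{13}$$

*Proof.* The coefficients in (4) are nonnegative and their sum is at most one. Since $|(\log\cosh)'|\le1$, (12) holds term by term.

The function $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}\zeta|<\pi/4$, in which $|\psi_i|\le1$. Thus (7) is valid, and Cauchy's estimate gives $|g_{ir}|\le1$.

For $|\operatorname{Im}\zeta|\le\pi/3$ we have $|\cosh\zeta|^2\ge\frac14\cosh^2\operatorname{Re}\zeta$. Consequently,

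$$|\psi_i'(\xi_i+\zeta)|\le4e^{2|\operatorname{Re}\zeta|}b_i$$

in this wider strip. Let $\zeta=u+\operatorname{artanh}v$ with $|u|\le B$ and $|v|=\bar\rho$, so that $|\zeta|\le C$. Cauchy's estimate for $\psi_i'$ on discs of radius $\pi/12$ gives $|\psi_i^{(j)}(\xi_i+\zeta)|\le Cb_i$ for $1\le j\le p$. Integration along a segment gives $|\psi_i(\xi_i+\zeta)-\psi_i(\xi_i)|\le Cb_i$.

Now apply Cauchy's formula for the $r$th coefficient of (7) on the circle $|v|=\bar\rho$, differentiated $j$ times in $y$. For $j=0$ and $r\ge1$, first subtract the constant $\psi_i(\xi_i)$. This proves (13). ∎

### Weights and the clock

The next lemma is a variant of Hardy's inequality. It is the reason for the choice of weights in (6).

**Lemma 2.** *For all $\ell\ge0$ and $k\ge1$,*

$$\sum_{i:\,\ell_i=\ell}w_i^2\le3\kappa_{\ell+1},\qquad\sum_{i:\,\ell_i=\ell}w_ia_i\le\kappa_{\ell+1},\qquad\sum_{i<k}\frac{A_i^2}{i^2}+\frac{A_k^2}k\le12T_k. \tag{14}$$

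*Proof.* Since $a_j\le1\le A_{j-1}$, we have $A_j^2-A_{j-1}^2\le3a_jA_{j-1}$. Using $\sum_{i>j}i^{-2}\le1/j$, we get, for $k\ge0$,

$$\sum_{i\ge1}\frac{A_{\min(i-1,k)}^2}{i^2}\le\frac{\pi^2}6+3\sum_{j\le k}\frac{a_jA_{j-1}}j\le3T_k. \tag{15}$$

If $\ell_i=\ell$, then (15) gives $\sum_{j\le i}w_j^2\le3T_{i-1}<3\kappa_{\ell+1}$. Also $\sum_{j\le i}w_ja_j=T_i-1\le T_{i-1}<\kappa_{\ell+1}$. These are the first two claims. The third follows from (15), since $i+1\le2i$ and $\sum_{i>k}i^{-2}\ge1/(2k)$. ∎

**Lemma 3.** *For $t\ge1$, with probability at least $1-2e^{-t}$, we have $S_k\le C(T_k+t)$ for all $k$.*

*Proof.* If $i\ge2^q$ and $|\xi_i|\le2^q$, then

$$E(a_{iq}|\mathcal F_i)\ge\frac{2^{-q}}{\gamma\cosh^2(1+B)}.$$

At least $N_k(2^q)-2^q$ indices $i\le k$ satisfy both conditions. Apply (E) to $a_{iq}$ with $s=t+q$ for each $q\ge0$. Outside an event of probability at most $2e^{-t}$, for all $k$ and $q$,

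$$2^{-q}N_k(2^q)\le1+C\Big(\sum_{i\le k}a_{iq}+t+q\Big).$$

Since $v/2\le\log(1+v)\le v$ on $[0,1]$, (5) gives

$$\frac12\sum_{i\le k}a_{iq}\le\log\frac{\theta_{kq}}{\theta_{0q}}\le\log Z_k+q+1\le A_k+q.$$

Hence $2^{-q}N_k(2^q)\le C(A_k+t+\log k)$ if $2^q\le k$. For $2^q>k$ the left side is at most one.

Rounding $R$ up to a power of two shows that $k/\sigma_k\le2\sup_q2^{-q}N_k(2^q)$. As also $k/\sigma_k\le k$, we obtain

$$k/\sigma_k\le C\big(A_k+\min(t,k)+\log k\big)\quad\text{for all }k.$$

Insert this in (2). By (14), the terms with $A_i$ contribute at most $CT_k$. The others contribute at most $Ct$, because $\sum_i\min(t,i)^2/i^2\le2t+1$, $\min(t,k)^2/k\le t$, and the logarithmic contributions are bounded. ∎

### Local fits

Fix $k$, $\ell$ and $x'\in\{x,x^\circ\}$, and let $n=\lfloor2^\ell x'\rfloor$. Write $\sum'$ for summation over $i\le k$ with $\ell_i=\ell$, so that $W_\ell=\sum'w_i$. Define

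$$H_{\ell r}(x')={\sum}'w_ig_{ir}(\mu(x')+\xi_i),\qquad D_\ell={\sum}'w_ib_i,$$

$$M_\ell=G_{\ell n}-W_\ell\Gamma_\ell(x'),$$

$$M_{\ell r}=\alpha_{\ell nr}-{\sum}'w_i2^\ell\int\varphi_{\ell n}(v)g_{ir}(\mu(v)+\xi_i)f(v)\,dv.$$

The vector $M_{\ell r}$ is considered for those $r$ that the algorithm stores. By Assumption 3, $M_\ell$ and $M_{\ell r}$ are martingales in $k$. The following bound is deterministic.

**Lemma 4.** *For every stored $r$,*

$$|\hat H_{\ell r}(x')-H_{\ell r}(x')|\le C\bar\rho^{-r}\big(\|M_\ell\|+|M_{\ell r}|+\omega_\ell D_\ell\big).$$

*Proof.* Both $\hat H_{\ell r}$ and $H_{\ell r}$ lie in $[-W_\ell,W_\ell]$. If $W_\ell\le2\gamma\|M_\ell\|$, their difference is at most $4\gamma\|M_\ell\|$, and we are done. Otherwise $G_{\ell n}$ is invertible and $\|G_{\ell n}^{-1}\|\le2\gamma/W_\ell$.

Let $h_i(v)=g_{ir}(P_{x'}(v)+\xi_i)$, and let $Q_i$ be its Taylor polynomial of degree $p-1$ at $x'$. The derivatives of $P_{x'}$ are bounded by $C$ on $I_0(x')$, by equivalence of norms on polynomials of degree less than $p$. By (13) and the chain rule, $|h_i^{(j)}|\le C\bar\rho^{-r}b_i$ there for $1\le j\le p$. On $I_\ell(x')$ we therefore have $|Q_i|\le C\bar\rho^{-r}$ and

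$$|g_{ir}(\mu(v)+\xi_i)-Q_i(v)|\le C\bar\rho^{-r}b_i\big(|\mu(v)-P_{x'}(v)|+2^{-p\ell}\big). \tag{16}$$

On this cell write $\sum'w_iQ_i=\varphi_{\ell n}^{\mathsf T}\vartheta$. Orthonormality gives $|\vartheta|\le C\bar\rho^{-r}W_\ell$. Since $P_{x'}(x')=\mu(x')$, we have $\varphi_{\ell n}(x')^{\mathsf T}\vartheta=H_{\ell r}(x')$. By (16),

$$\alpha_{\ell nr}=\Gamma_\ell(x')\vartheta+e+M_{\ell r},\qquad|e|\le C\bar\rho^{-r}\omega_\ell D_\ell.$$

It follows that

$$W_\ell G_{\ell n}^{-1}\alpha_{\ell nr}-\vartheta=G_{\ell n}^{-1}\big(W_\ell e+W_\ell M_{\ell r}-M_\ell\vartheta\big).$$

Multiply by $\varphi_{\ell n}(x')^{\mathsf T}$ and use the bounds on $G_{\ell n}^{-1}$, $e$ and $\vartheta$. Clipping can only reduce the error. ∎

### Error of the estimate

**Lemma 5.** *Fix an integer $K\ge1$ and $t\ge1$. With probability at least $1-Ce^{-t}$, the following holds for every $k$ for which $J=\ell_{k+1}\ge K$:*

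$$\min\{1,|\hat\Delta_k(x)-\Delta(x)|\}\le C\bigg(\sqrt{\frac{(t+J-K)2^J}{\kappa_J}}+\sum_{\ell\le J}\frac{\kappa_\ell}{\kappa_J}\omega_\ell\bigg). \tag{17}$$

*Proof.* Put $t_{\ell r}=t+|\ell-K|+r$. Each entry of $M_\ell$ and $M_{\ell r}$ has increments bounded by $2p^22^\ell$. Its conditional variances have sum at most

$$p^4\gamma2^\ell\sum_{i:\,\ell_i=\ell}w_i^2\le C2^\ell\kappa_\ell,$$

by (14). Apply (F) to these entries, with $s=t_{\ell0}$ for $M_\ell$ and $s=t_{\ell r}$ for $M_{\ell r}$.

Next, (12) gives $E(a_i|\mathcal F_i)\ge e^{-2B}b_i/\gamma$. Apply (E) to $X_i=w_ia_i\mathbf 1\{\ell_i=\ell\}$ with $s=t_{\ell0}$, and use (14).

Since $\sum_{\ell,r}e^{-t_{\ell r}}\le Ce^{-t}$, with the required probability we have

$$\|M_\ell\|+|M_{\ell r}|\le C\big(\sqrt{2^\ell\kappa_\ell t_{\ell r}}+2^\ell t_{\ell r}\big),\qquad D_\ell\le C(\kappa_\ell+t_{\ell0}) \tag{18}$$

for both points, all $k$ and $\ell$, and all stored $r$. We work on this event.

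*Approximation of $\Phi_k$.* By (3) and (7),

$$\Phi_k(u)=\sum_{\ell\le J}\Big[\sum_{r\ge0}H_{\ell r}(x^\circ)\tanh^ru-H_{\ell0}(x)\Big].$$

Let $|u|\le U$, so that $|\tanh u|\le\rho<\bar\rho$. By (13) with $j=0$, the terms of scale $\ell$ omitted in (9) have absolute sum at most

$$CD_\ell(\rho/\bar\rho)^{(\ell+1)^2}\le C2^{-p\ell}D_\ell\le C\omega_\ell D_\ell.$$

For the retained terms, use Lemma 4, (18), the inequality $t_{\ell r}\le(1+r)t_{\ell0}$, and the convergence of $\sum_r(1+r)(\rho/\bar\rho)^r$. Since $\omega_\ell\le C$, this gives

$$\mathcal E:=\sup_{|u|\le U}|\hat\Phi_k(u)-\Phi_k(u)|\le C\sum_{\ell\le J}\big(\sqrt{2^\ell\kappa_\ell t_{\ell0}}+2^\ell t_{\ell0}+\omega_\ell\kappa_\ell\big).$$

For $\ell\le J$ we have $t_{\ell0}\le(t+J-K)(1+J-\ell)$. Put $\varepsilon=(t+J-K)2^J/\kappa_J$. Summing the geometrically weighted terms, we obtain

$$\mathcal E\le C\kappa_J\Big(\sqrt\varepsilon+\varepsilon+\sum_{\ell\le J}\frac{\kappa_\ell}{\kappa_J}\omega_\ell\Big). \tag{19}$$

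*Slope of $\Phi_k$.* By (12), $a_i\le e^{2B}b_i$. Also $T_k\ge\kappa_J\ge2$. Thus, for $|u|\le U$,

$$\Phi_k'(u)\ge e^{-2(B+U)}\sum_{i\le k}w_ib_i\ge e^{-2(2B+U)}(T_k-1)\ge\kappa_J/C_2,$$

where $C_2=2e^{2(2B+U)}$.

*Location of the zero.* Let $\delta=C_2\mathcal E/\kappa_J$, and suppose that $\delta\le1$. Recall that $\Phi_k(\Delta(x))=0$ and $|\Delta(x)|\le U-1$. The slope bound gives

$$\hat\Phi_k(\Delta(x)-\delta)\le0\le\hat\Phi_k(\Delta(x)+\delta).$$

Hence $\hat\Phi_k$ has a zero in $[-U,U]$, and its zero of least modulus lies in that interval. At any such zero $|\Phi_k|\le\mathcal E$, so the zero is within $\delta$ of $\Delta(x)$.

In all cases, then, the left side of (17) is at most $\delta$. If $\varepsilon\le1$, (17) follows from (19). If $\varepsilon>1$, it is trivial. ∎

### Proof of Theorem 1

Take $P_{x'}\equiv\mu(x')$. Then $\omega_\ell\to0$ by (10). Letting $t\to\infty$ in Lemma 3 shows that $T_k\to\infty$, and hence $J\to\infty$, almost surely on $\{\sum\sigma_k^{-2}=\infty\}$.

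For $K=1$ and fixed $t$, the right side of (17) tends to zero as $J\to\infty$. Indeed, $c>1$, and the sum is a geometrically weighted sum of a null sequence. Convergence therefore fails on a part of this event of probability at most $Ce^{-t}$, and $t$ is arbitrary.

At a regular continuity point, (10) follows from $2^\ell\Pr\{x_1\in I_\ell(x')\}\le\gamma$. Finally, almost every $x'$ with respect to the input distribution has $f(x')>0$ and is a Lebesgue point of both $f$ and $\mu f$. Such a point is regular. It satisfies (10) because

$$|\mu(v)-\mu(x')|f(v)\le|\mu(v)f(v)-\mu(x')f(x')|+|\mu(x')|\,|f(v)-f(x')|.\qquad∎$$

### Proof of Theorem 2

Take the polynomials from the definition of smoothness, and let $C$ now depend on $\nu$ and $L$ as well. We may take $B$ to be $L$ plus the bound on $|\mu|$. Since $p\ge\nu$, we have $\omega_\ell\le C2^{-\nu\ell}$.

Let $C_1$ be the constant of Lemma 3. If $t>S/(2C_1)$ or $S<2C_1\kappa_1$, then $\sqrt t\,S^{-\nu/(2\nu+1)}$ is bounded below by a positive constant. In that case (11) holds after enlarging $C$.

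Otherwise, let $K\ge1$ be the largest integer with $\kappa_K\le S/(2C_1)$. On the event of Lemma 3, $S_k\ge S$ implies $T_k\ge S/(2C_1)$, and hence $J\ge K$. As $\kappa_\ell=2^{(2\nu+1)\ell}$, the right side of (17) is at most

$$C2^{-\nu J}\sqrt{t+J-K}\le C2^{-\nu K}\sqrt t\le C\sqrt t\,S^{-\nu/(2\nu+1)}.$$

Intersecting the events of Lemmas 3 and 5 completes the proof. ∎

### Proof of Corollary 1

(a) Given $\eta>0$, choose $R\ge1$ such that $\Pr\{|\xi_i|>R\}\le\eta/2$ for all $i$. By Markov's inequality, $N_k(R)\ge k/2$ with probability at least $1-\eta$. On that event $S_k\ge k/(4R^2)$. Apply (11) with $S=k/(4R^2)$, for $k\ge4R^2$, and with $t$ so large that $Ce^{-t}\le\eta$.

(b) Apply (11) with $S=2^j$ and $t=2\log j$, $j\ge2$. By the Borel–Cantelli lemma, almost surely these bounds hold for all large $j$. Take $j=\lfloor\log_2S_k\rfloor$. ∎

### Proof of Theorem 3

We use the two-point method (Tsybakov, 2009, Chapter 2). Time indices range up to $\bar k$, and any later noise values are set to zero.

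*The noise.* Put $n_k=Rk/s_k$, a nondecreasing sequence with $0<n_k\le k$. Define

$$u_i=\max\Big\{\frac1i,\ \sup_{i\le k\le\bar k}\frac{n_k}k\Big\},\qquad d_i=\min\{1,16u_i\}.$$

Both sequences are nonincreasing. If $\bar k$ is finite, extend $n_j$ by $n_j=n_{\bar k}$ for $j>\bar k$. For $k\ge i$,

$$\frac{n_k^2}{k^2}\le2n_k^2\sum_{j\ge k}\frac1{j^3}\le2\sum_{j\ge i}\frac{n_j^2}{j^3}.$$

Summing over $i$ gives

$$\sum_iu_i^2\le2+2\sum_{j\ge1}\frac{n_j^2}{j^2}\le2+4R^2\bar S. \tag{20}$$

Let $\eta_i$ be i.i.d., independent of the input, with density $\cos^2(\pi v/2)$ on $[-1,1]$. Put $z_i=R\eta_i/(2d_i)$. This density is symmetric and unimodal, so

$$\Pr\{|z_i|\le R/2\}=\Pr\{|\eta_i|\le d_i\}\ge d_i.$$

Let $N_k'$ count the $i\le k$ with $|z_i|\le R/2$. Let $\Omega$ be the event that $N_k'\ge n_k$ for all $k\le\bar k$.

For each integer $j$ attained by $\lceil n_k\rceil$, let $k_j$ be the first index at which it is attained. Then $\Omega=\bigcap_j\{N'_{k_j}\ge j\}$. If $d_{k_j}=1$, then $N'_{k_j}=k_j\ge j$. Otherwise,

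$$EN'_{k_j}\ge16k_ju_{k_j}\ge16\max\{1,n_{k_j}\}\ge8j.$$

Independence then gives

$$\Pr\{N'_{k_j}<j\}\le e^jEe^{-N'_{k_j}}\le\exp\big(j-\tfrac12EN'_{k_j}\big)\le e^{-3j}.$$

Thus $\Pr(\Omega^c)\le\sum_{j\ge1}e^{-3j}<1/16$. The noise in the theorem is $\{z_i\}$ conditioned on $\Omega$. It remains independent of the input.

*The nonlinearities.* Fix an infinitely differentiable function $\chi$ supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. Put

$$h=\min\{1,|x-x^\circ|\}(1+\bar S)^{-1/(2\nu+1)},\qquad m_0=0,\qquad m_1(v)=\epsilon h^\nu\chi\Big(\frac{v-x}h\Big).$$

Let $\Lambda=\sum_i|\lambda_i|\ge1$. Choose $\epsilon\le1/(2\Lambda)$ so small that $m_1$ is $(\nu,L)$-smooth everywhere. By Taylor's formula and scaling, this choice does not depend on $h$. For both nonlinearities, $|\xi_i-z_i|\le\epsilon\Lambda\le R/2$, which proves (i). The two values of $\Delta(x)$ differ by $\epsilon h^\nu$.

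*The distance between the records.* Consider first the unconditioned noise. Given the whole input sequence, the outputs are independent. Replacing $m_0$ by $m_1$ shifts $y_i$ by $\delta_i=\sum_j\lambda_jm_1(x_{i-j})$. Minkowski's inequality gives

$$E\delta_i^2\le\Lambda^2Em_1^2(x_1)\le2\Lambda^2\|f\|_\infty\epsilon^2h^{2\nu+1}.$$

The square root of the density of $\eta_i$ is absolutely continuous on the line, and its derivative has squared $L^2$ norm $\pi^2/4$. The squared Hellinger distance $\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ between the two conditional laws of $y_i$ is therefore at most $\pi^2d_i^2\delta_i^2/R^2$.

This distance is subadditive over finite or countable products. Averaging over the input and using (20), we bound the squared Hellinger distance between the two records by

$$\frac{\pi^2}{R^2}\sum_id_i^2E\delta_i^2\le C_3\epsilon^2h^{2\nu+1}(1+\bar S)\le C_3\epsilon^2,$$

where $C_3$ depends only on $\Lambda$ and $\|f\|_\infty$. Decrease $\epsilon$ so that $C_3\epsilon^2\le1/16$. The total variation distance is then at most $1/4$.

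Conditioning on $\Omega$ changes each of the two laws by at most $1/16$ in total variation. The conditioned laws are thus within $3/8$ of each other, and every test between them errs with probability at least $5/16$ under one of them. An estimate defines a test by choosing the nearer of the two values of $\Delta(x)$. It follows that, under one of the two laws, its error is at least $\epsilon h^\nu/2$ with probability at least $5/16$. This proves (ii) with $c_0=\frac12\epsilon\min\{1,|x-x^\circ|\}^\nu$. ∎
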